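# Optimal Auditing for Recourse in Every Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

People rejected by a classifier can improve their attributes or misreport them, and audits can steer this choice. Estornell *et al.* [2023] showed that uniform auditing is the best anonymous policy for the purpose. Yet every anonymous policy can have an equilibrium in which everyone lies and audits are spread too thin to deter anyone. We determine the optimum over all policies, including those that send private messages, for every finite population. The best payoff in any equilibrium of any policy can be guaranteed, up to an arbitrarily small loss, in every equilibrium of a policy that hands out numbered tickets. A version with $M$ messages per agent needs no knowledge of the population and matches the best symmetric equilibrium of every anonymous policy up to a loss of order $1/M$, which is optimal. With one audit, giving up private messages costs a worst-case factor of exactly 3. Finally, among constraints on the audited set, matroids are exactly those for which the best equilibrium payoff can always be guaranteed.

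## 1 Introduction

A rejected loan applicant may pay down a debt, or may only say that it has been paid. The first response is *recourse* [Ustun *et al.*, 2019] and the second is *manipulation* [Hardt *et al.*, 2016]. Estornell *et al.* [2023] study a principal who can tell the two apart through a limited number of audits. Their main result (Theorems 2 and 3) is that auditing accepted reports uniformly maximizes both recourse and the principal's utility. It compares anonymous policies, evaluated at the symmetric pure equilibrium with the most manipulation.

That equilibrium can be very poor. Each additional lie enlarges the pool of accepted reports and makes lying safer for everyone else. We ask how much the principal can guarantee with the same audits, fine and classifier when the policy need not be anonymous.

**Model:** We keep the game of Estornell *et al.* [2023] and enlarge the set of policies. The principal may treat agents differently and may send each a private message, such as an application number, before they act. Their policies are a special case. Equilibria may be mixed and asymmetric.

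**Contributions:** Our main result (Theorem 1) identifies a value $V^*$ that no equilibrium of any policy exceeds, and gives policies whose every equilibrium comes arbitrarily close to it. It holds for every number of agents, non-identical distributions, and both objectives. In the standard case of identically distributed agents with constant utility, $V^*$ is given by a linear program of polynomial size. Theorem 2 keeps the main attraction of uniform auditing, that one policy serves all distributions, costs and objectives. It replaces the worst equilibrium of uniform auditing by the best, which can raise the rate of recourse from 0 to nearly 1. Theorems 3–5 show that the number of messages, their privacy and the structure of the budget are all needed.

## 2 Related Work

**Auditing in Strategic Classification** Estornell *et al.* [2021] use audits to induce truthfulness, and Estornell *et al.* [2023] add recourse. Das *et al.* [2026] optimize the worst equilibrium for a continuum of agents, without recourse or private messages. Ebrahimi and Franceschetti [2026] choose a classifier together with a detection rate for each feature.

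**Enforcement with Limited Capacity** Concentrating enforcement can beat spreading it [Lazear, 2006; Eeckhout *et al.*, 2010]. The closest result to ours is that of Chassang *et al.* [2022] on tax collection. They show that publicly known priorities remove bad equilibria and approach the best equilibrium revenue as the population grows. We take the use of priorities from them. Our theorem requires no large-population limit, and Theorem 4 shows that no public scheme can achieve it.

**Unique Implementation and Reduced Forms** Keeping agents uncertain of their rank is an idea of Halac *et al.* [2021], who study team bonuses. The random offset we use to do so follows Rubinstein [1989] and Morris *et al.* [2024]. Writing interim allocations as mixtures of priority rules is standard in auction theory [Border, 1991; Che *et al.*, 2013]. Our observation is that these tools fit together exactly. Under a priority rule an agent is unaffected by those ranked later, so uniqueness can be obtained without extra audits or payments.

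## 3 Model

Consider first a bank with two applicants and one audit. Each applicant is able to improve with probability $1/2$, and lies if the chance of an audit is below $0.7$. Under uniform auditing this chance is $3/4$ when the other applicant is honest and $1/2$ when the other lies, so both outcomes are equilibria. Publicly giving one applicant priority deters only that applicant.

Now give the applicants consecutive numbers, starting from a secret value in a long range, with priority to the lower. The holder of the lowest possible number is honest. The holder of the next number is first or second with equal odds, faces a chance of $3/4$, and is honest too. This continues up to, but not including, the highest possible number.

**Prediction function** There are $n$ agents with independent private features $\mathbf x_i\sim\mathcal D_i$. A bounded function $f$ gives the principal's value for selecting an agent, and $\hat y(\mathbf x)=\mathbb I[f(\mathbf x)\ge0]$. An agent *claims* if its report is accepted by $\hat y$.

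**Agents' Actions** We use the options in Lemma 2 of Estornell *et al.* [2023]. Accepted agents report truthfully. A rejected agent values selection at $u_a(\mathbf x)\ge0$. Its best recourse $\mathbf x_R$ yields $U_R(\mathbf x)=u_a(\mathbf x_R)-c_R(\mathbf x,\mathbf x_R)$, or $-\infty$ if none exists.

An *honest* rejected agent takes recourse if $U_R(\mathbf x)\ge0$ and otherwise reports $\mathbf x$. A *manipulating* agent reports any accepted vector. If audited, it is not selected and pays a fine $C>0$. Manipulating at audit probability $p$ is therefore strictly better than honesty when $p<t(\mathbf x)$, and strictly worse when $p>t(\mathbf x)$, where
$$t(\mathbf x)=\frac{u_a(\mathbf x)-\max(0,U_R(\mathbf x))}{u_a(\mathbf x)+C}<1$$
is the agent's *threshold*.

**Principal's Actions** Audit probabilities $\alpha\ge0$ are *feasible* if $\sum_{i\in S}\alpha_i\le r(S)$ for all $S\subseteq[n]$. Here $r$ is monotone and submodular, with $r(\emptyset)=0$ and $r(\{i\})=1$. A *budget* $B\ge1$ is the case $r(S)=\min(B,|S|)$.

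**Definition 1. (Audit Policy)** *A policy draws messages $\mathbf m$ from a finite set, independently of the features, and shows $m_i$ to agent $i$ only. It then maps $\mathbf m$ and the reports to a feasible $\alpha$. It is* public *if all agents get the same message. It is* anonymous *if it sends no messages and treats agents symmetrically.*

The principal announces and commits to the policy. A policy *guarantees* $w$ if it has a Bayes-Nash equilibrium (BNE) and every profile surviving iterated deletion of strictly dominated actions pays the principal at least $w$. In particular, every BNE does.

**Objectives** The principal's payoff is an expected sum over agents. A *recourse-maximizing* principal gets 1 for each agent who takes recourse. A *utility-maximizing* principal gets $f$ of the final true features of each selected agent. In the latter case we add $\sup|f|$ per agent to make payoffs nonnegative. Under both objectives, a rejected agent is worth at least as much when honest as when manipulating. A manipulator's worth is affine and nondecreasing in its audit probability.

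## 4 Optimal Auditing

Fix the other agents' strategies. The *risk* of an agent at a message is the infimum, over accepted reports, of its conditional probability of being audited. The agent *obeys* $p$ if all its rejected types with $t(\mathbf x)\le p$ are honest.

Suppose that exactly the rejected types with $t(\mathbf x)>p$ manipulate, and that they are audited with probability $p$. Let $q_i(p)$ be the resulting probability that $i$ claims, and $V_i(p)$ the principal's payoff from $i$. The function $q_i$ is nonincreasing.

**Lemma 1.** *Let agent $i$ have risk $\rho$ at some message.*

*(a) A best response claims with probability at least $q_i(\rho)$ and pays the principal at most $V_i(\rho)$.*

*(b) If $i$ obeys $p$, it claims with probability at most $q_i(p)$. If also $\rho\ge p$, it pays the principal at least $V_i(p)$.*

*(c) If $\rho>p$ or $\rho=1$, every type with $t(\mathbf x)\le p$ strictly prefers honesty.*

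*Proof.* In a best response all types with $t(\mathbf x)>\rho$ manipulate, and every manipulator uses a report audited with probability exactly $\rho$. Switching a type from honesty to manipulation can only raise the claim probability and lower the principal's payoff. This gives (a) and (b). Part (c) holds because $t(\mathbf x)<\rho$. □

Estornell *et al.* [2023] count agents who weakly *prefer* recourse to manipulation. That count is a nondecreasing function of the risk, so Lemma 1 and Theorems 1 and 2 apply to it as well.

Given an order $\pi$ and a set $S$ of claimants, let $S_{<i}$ be the claimants before $i$. The *priority rule* audits $i\in S$ with probability $r(S_{<i}\cup\{i\})-r(S_{<i})$. By submodularity this rule is feasible, and the probability is nonincreasing in $S_{<i}$. For an integer budget it audits the first $B$ claimants.

**Definition 2. (Credible Plan)** *A plan is a finitely supported random pair $(\mathbf p,\pi)$ of labels $\mathbf p\in[0,1]^n$ and an order. Let*
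$$R_i(\mathbf p,\pi)=\mathbb E_S\big[r(S_{<i}\cup\{i\})-r(S_{<i})\big],$$
*where $S$ contains each $j$ independently with probability $q_j(p_j)$. The plan is* credible *if $\mathbb E[R_i\mid p_i]\ge p_i$ for all $i$. Its value is $\mathbb E\sum_iV_i(p_i)$, and $V^*$ is the supremum of the values of credible plans.*

**Theorem 1.** *For either objective, no BNE of any policy pays more than $V^*$. For every $\varepsilon>0$, some policy guarantees $(1-\varepsilon)V^*$.*

*Proof.* **Upper bound.** We use a theorem of Edmonds [1970]. Let $G$ be monotone and submodular with $G(\emptyset)=0$, and let $b\ge0$ satisfy $\sum_{i\in T}b_i\le G(T)$ for all $T$. Then there is a random order such that $b_i\le\mathbb E[G(T_i\cup\{i\})-G(T_i)]$ for all $i$, where $T_i$ is the set of predecessors of $i$.

Fix a policy and a BNE. Let $p_i$ and $\tilde q_i$ be the risk and claim probability of $i$ at its message. Condition on $\mathbf m$. The set $S$ of claimants then contains each $i$ independently with probability $\tilde q_i$. Let $a_i(\mathbf m)$ be the probability that $i$ is audited given that it claims, with $a_i=1$ if $\tilde q_i=0$. Feasibility gives
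$$\sum_{i\in T}\tilde q_ia_i\le G(T):=\mathbb E\,r(S\cap T)\quad\text{for all }T.$$
The function $G$ is monotone and submodular. Its marginal for $i$ along an order is $\tilde q_i\tilde R_i$, where $\tilde R_i$ is $R_i$ computed with the probabilities $\tilde q_j$.

Take the random order from Edmonds' theorem and move the agents with $\tilde q_i=0$ to the front. They then have $\tilde R_i=1$, and the others are unaffected. Hence $\mathbb E[\tilde R_i\mid\mathbf m]\ge a_i(\mathbf m)$ for every $i$. Lemma 1(a) gives $q_j(p_j)\le\tilde q_j$, so $R_i\ge\tilde R_i$.

Given $m_i$, the report of $i$ is independent of the other messages and reports. So when $\tilde q_i>0$, the quantity $\mathbb E[a_i\mid m_i]$ is an average of audit probabilities of accepted reports. In all cases it is at least $p_i$. Since $p_i$ is a function of $m_i$, the plan $(\mathbf p,\pi)$ is credible. By Lemma 1(a), its value is at least the equilibrium payoff.

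**Construction.** Fix a credible plan, an integer $L\ge n$ and $\delta\in(0,1)$. Draw three independent objects:

- the pair $(\mathbf p,\pi)$;
- an offset $s$, uniform on $\{0,\dots,L-1\}$;
- a set $J$, equal to $[n]$ with probability $1-\delta$ and otherwise a uniformly random singleton.

Agent $i$ has *ticket* $k_i=s+\pi(i)$, where $\pi(i)\in[n]$ is its position. It is *active* if $i\in J$ and $n\le k_i\le L$. Active agents are told $(p_i,k_i)$ and are audited by the priority rule among active claimants, in ticket order. The others get a blank message and are never audited.

For $n\le k\le L$ we have $\mathbb P(k_i=k\mid\mathbf p,\pi,J)=1/L$. An agent told $(p,k)$ therefore learns nothing about $(\mathbf p,\pi)$ beyond $p_i=p$. Independently of $(\mathbf p,\pi)$, it assigns some probability $\gamma>0$ to $J=\{i\}$.

We show by induction on $k$ that after $k$ rounds of deletion, active agents with tickets at most $k$ obey their labels. An agent told $(p,k)$ is affected only by active agents with smaller tickets. By induction and Lemma 1(b), each such $j$ claims with probability at most $q_j(p_j)$. The agent's risk is thus at least
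$$\gamma+(1-\gamma)\,\mathbb E[R_i\mid p_i=p]\ \ge\ \gamma+(1-\gamma)p.$$
This exceeds $p$ or equals 1, so Lemma 1(c) completes the step.

Each agent is active with probability at least $(1-\delta)(L-n+1)/L$, independently of $\mathbf p$. By Lemma 1(b), the policy secures this fraction of the plan's value. Choosing best responses in increasing ticket order yields a BNE. Finally, take the plan nearly optimal, $\delta$ small and $L$ large. □

Until Section 7, agents are identically distributed, the constraint is a budget, and we write $q$ and $V$ without subscripts. Let $g(h)=\min(B,h+1)-\min(B,h)$.

**Corollary 1.** *Suppose the positive thresholds take finitely many values $\tau_1<\dots<\tau_\kappa$, and put $\tau_0=0$. If the numbers $q(\tau_k)$ take $d$ distinct values, an optimal plan is given by a linear program with at most $(\kappa+1)n^d$ variables. If $u_a$ is constant, then $d\le2$.*

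*Proof.* The *class* of a label $p$ is the largest $k$ with $\tau_k\le p$. Let $V^k(\rho)$ be the payoff from an agent when exactly the types with threshold above $\tau_k$ manipulate and are audited with probability $\rho$. It is affine and nondecreasing. A label of class $k$ has $q(p)=q(\tau_k)$ and $V(p)=V^k(p)$.

A state $\mathbf h\in\mathbb N^d$ records how many agents so far have each claim probability. Let $R(\mathbf h)$ be the expectation of $g$ of the number of their claims. From each state with fewer than $n$ agents, arc $k$ appends an agent of class $k$. Over unit flows $y$ from the empty state to the states with $n$ agents, solve
$$\max\sum_{\mathbf h,k}y_{\mathbf h,k}V^k(R(\mathbf h))\quad\text{s.t.}\quad\sum_{\mathbf h}y_{\mathbf h,k}\,(R(\mathbf h)-\tau_k)\ge0\quad\forall k.$$
Reading the classes of a credible plan in order gives a feasible flow of no smaller value.

Conversely, sample a path from a feasible flow and assign agents to its positions uniformly at random. Label class $k$ with the mean $\bar R_k\ge\tau_k$ of $R(\mathbf h)$ under the weights $y_{\mathbf h,k}$. Since $q(\bar R_k)\le q(\tau_k)$, this plan is credible. Since $V(\bar R_k)\ge V^k(\bar R_k)$, its value is at least that of the flow.

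If $u_a$ is constant, all types with $U_R<0$ share one threshold, so $d\le2$. □

The optimal plan depends on the population and the objective. The next policy depends on neither.

**Definition 3. (Rotating Auditing)** *Fix $M\ge2$ and let $L=n(M-1)+1$. Draw $s\in\{1,\dots,L\}$ with probability proportional to $s$. Privately give agent $i$ the ticket in $\{s,\dots,s+n-1\}$ that is congruent to $i$ modulo $n$. Apply the priority rule in ticket order.*

Tickets lie in $\{1,\dots,nM\}$, so each agent has only $M$ possible messages, whatever $n$ is.

**Theorem 2.** *Let $w$ be the payoff of any symmetric BNE, pure or mixed, of any anonymous policy. For every distribution, recourse cost and agent utility, and for both objectives, rotating auditing guarantees $\big(1-\frac1{M-1}\big)w$.*

*Proof.* Let $\phi_j(q)=\mathbb E\,g(\mathrm{Bin}(j-1,q))$ and $\phi=\frac1n\sum_{j=1}^n\phi_j$. Then $\phi_j(q)$ is nonincreasing in $j$ and $q$, and $\phi_1=1$. Telescoping gives
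$$nq\,\phi(q)=\mathbb E\min(B,\mathrm{Bin}(n,q)).$$
Thus $\phi(q)$ is the risk under uniform auditing when agents claim with probability $q$.

Let the given BNE have risk $\rho$ and claim probability $\tilde q$. The expected number of audited claimants is at least $n\tilde q\rho$, so $\rho\le\phi(\tilde q)$. This also holds if $\tilde q=0$, since $\phi(0)=1$. By Lemma 1(a), $\rho\le\phi(q(\rho))$ and $w\le nV(\rho)$.

We show by induction that holders of tickets $k\le L$ obey $\rho$. Such an agent is in position $j$ with probability $\omega_j$ proportional to $\max(0,k-j+1)$. Its predecessors obey $\rho$, so its risk is at least $\sum_j\omega_j\phi_j$, with all $\phi_j$ evaluated at $q(\rho)$. If $\phi_n=1$, the risk is 1. Otherwise,
$$\sum_j\omega_j\phi_j-\phi=\frac1n\sum_{j<l}(\omega_j-\omega_l)(\phi_j-\phi_l)>0,$$
because every term is nonnegative and the term $(1,n)$ is positive. The risk then exceeds $\rho$. In both cases Lemma 1 shows that the agent obeys $\rho$ and pays at least $V(\rho)$.

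Each value of $s$ has probability at most $2/(L+1)$. The expected number of tickets above $L$ is therefore at most $\frac2{L+1}\binom n2\le\frac n{M-1}$. A BNE exists as before. □

**Illustration:** Let $I(q,t)$ be the following instance, for $q,t\in(0,1)$. There is one accepted vector, and all agents start rejected with threshold $t$. With probability $q$ an agent is an *improver*, who takes recourse when honest. Otherwise it is of a single type that has no recourse. To realize this, give non-improvers utility $Ct/(1-t)$, and give improvers a larger utility $u$ and recourse cost $t(u+C)$.

If $n>B$, then $\phi(q)>B/n$, so we may choose $t$ strictly between the two. Every anonymous policy then has a BNE in which everyone manipulates, since identical reports carry risk at most $B/n$. Uniform auditing also has a BNE in which everyone is honest. By Theorem 2, rotating auditing guarantees a recourse rate of $q(1-\frac1{M-1})$. For every $n>B$, the guaranteed rate can thus rise from 0 to nearly 1.

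## 5 Auditing With Few Messages

We now show that the order $1/M$ is optimal, even for a principal who knows the population. A general policy need not be monotone in the set of claimants, so iterating best responses may not lead to an equilibrium. We use a continuation argument instead.

A *node* $v$ is an agent together with one of its messages. Let $\mu_v>0$ be the probability that $v$ is sent. For $u\ne v$, let $\mu_{uv}$ be the probability that both are sent, and put $\mu_{vv}=0$.

**Lemma 2.** *In $I(q,t)$ with $B=1$ and $n\ge2$, every policy has a BNE in which the nodes with risk at least $t$ can be listed as $v_1,\dots,v_k$ so that*
$$q(1-q)^{n-2}\sum_{l<j}\mu_{v_lv_j}\le(1-t)(\mu_{v_j}+nq)\quad\text{for all }j.\tag{1}$$

*Proof.* Call a set of nodes *good* if it can be listed to satisfy (1). Subsets of good sets are good.

Let $y_v$ be the probability that a non-improver is honest at $v$. Improvers submit the same report whatever they do, so each risk $\rho_v(y)$ is a continuous function of $y$ alone. For $\tau\in[t,2]$, consider the map that sends each $y_v$ to $y_v+\rho_v(y)-\tau$, truncated to $[0,1]$.

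Browder's theorem [1960] states that a continuous family of self-maps of a cube, indexed by a compact interval, has a connected set $Z$ of pairs $(\tau,y)$, with $y$ fixed at $\tau$, that projects onto the whole interval. At $\tau=t$, a fixed point is a BNE once improvers best respond. At every point of $Z$,
$$T:=\{v:y_v>0\}\ \subseteq\ P:=\{v:\rho_v(y)\ge\tau\}.$$

We claim that $P$ is good whenever $T$ is. Take $v\in P\setminus T$. Consider the event that $v$ is sent, exactly one other agent is an improver, and that agent's node is in $P$. Its probability is $q(1-q)^{n-2}\sum_{u\in P}\mu_{uv}$.

Since $B=1$, we may assume that at most one agent is audited, so on this event one of the two is not. The agent at $v$ always claims, so the probability that $v$ is sent and not audited is at most $(1-t)\mu_v$. The expected number of unaudited improvers at nodes of $P$ is at most $(1-t)nq$. Hence (1) holds for $v$ wherever it is placed, and we may append $P\setminus T$ to a listing of $T$.

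By continuity, the sets $T',P'$ at nearby points of $Z$ satisfy $T\subseteq T'\subseteq P'\subseteq P$. So goodness of $P$ is locally constant on $Z$, and hence constant. At $\tau=2$ the set $P$ is empty, so it is also good at $\tau=t$. □

**Theorem 3.** *Let $n\ge2$, $M\ge1$ and $B=1$. There is an instance of recourse maximization in which uniform auditing has a symmetric BNE paying $V^*>0$, while every policy with at most $M$ messages per agent has a BNE paying at most $\big(1-\frac1{20M}\big)V^*$.*

*Proof.* Take $I(q,t)$ with $q=1/(64nM^2)$ and $t=1-q(n-1)/2$. Since $\phi(q)=\frac1n\sum_{j=0}^{n-1}(1-q)^j\ge t$, honesty is a BNE of uniform auditing, and $V^*=nq$.

Given a policy, take the BNE and list from Lemma 2, so that $k\le nM$. Put $w_j=\sum_{l<j}\mu_{v_lv_j}\le n$. Inequality (1) and $(1-q)^{n-2}\ge1-nq$ give
$$w_j\le\tfrac{n-1}2\mu_{v_j}+2n^2q.$$
Let $N_j$ count the nodes sent among $v_1,\dots,v_j$, and let $F_j=\mathbb E[N_j(n-N_j)]$. Then
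$$F_j-F_{j-1}=(n-1)\mu_{v_j}-2w_j\ge-4n^2q.$$
Write $\mathbb EN_k=(1-\ell)n$. Then $F_k\le n^2\ell$, so $F_j\le n^2\ell+4n^3Mq$ for every $j$. Summing gives $\sum_jF_j\le n^3(M\ell+\frac1{16})$.

On the other hand, $N_j$ passes through each of $1,\dots,N_k$. Since $h(n-h)\le n^2/4$,
$$\sum_jF_j\ge\mathbb E\sum_{h=1}^{N_k}h(n-h)\ge\frac{n(n^2-1)}6-\frac{n^3\ell}4\ge n^3\Big(\frac18-\frac\ell4\Big).$$
The two bounds give $\ell\ge1/(20M)$. Recourse occurs only at listed nodes, so the payoff is at most $(1-\ell)nq$. □

## 6 Costs of Auditing in Public

A principal may be unable to keep messages private. For a single audit we determine the resulting loss exactly.

**Theorem 4.** *Let $B=1$ and $\varepsilon>0$. For either objective, some policy without messages guarantees $(\frac13-\varepsilon)V^*$. There is an instance of recourse maximization in which every public policy has a BNE paying at most $(\frac13+\varepsilon)V^*$.*

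*Proof.* **The instance.** Take $I(q,t)$ with $n=3$, $q\le1/24$ and $1-t=q(1-4q)$. Conditional on a public message, the policy has one node per agent, each sent with certainty. Since $q(1-q)>(1-t)(1+3q)$, the list in Lemma 2 has at most one node. So some BNE pays at most $q$.

Now draw a uniformly random order and label the first agent $t$. Label the other two $t$ with probability $1-24q$, and 0 otherwise. When all have label $t$, we have $\sum_i(R_i-t)\ge3(1-q-t)=-12q^2$. Otherwise the first agent has $R_i-t\ge q/2$. By symmetry the plan is credible, so $V^*\ge(3-48q)q$. Let $q\to0$.

**The guarantee.** The case $n=1$ is trivial, so let $n\ge2$. Fix a credible plan, and let $\nu_p$ be the expected number of agents with label $p$. For a large integer $H$, create $\lfloor H\nu_p\rfloor$ *jobs* with label $p$ and *size* $p\,q(p)$. There are at most $Hn$ jobs. We will divide them among $3H$ lists, each of which defines a policy without messages.

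*Step 1: a capacity inequality.* For any numbers $0\le b_j\le q(p_j)$ indexed by jobs, we claim that $\frac1H\sum_jp_jb_j\le1$. If moreover every $b_j\le\beta$, where $0<\beta<1$, then
$$\frac1H\sum_jp_jb_j\le1-(1-\beta)^{\sum_jb_j/(H\beta)}.\tag{2}$$
To see this, draw the plan. Independently assign each agent with label $p$ to at most one job of that label, each with probability $1/(H\nu_p)$. Mark an agent assigned to job $j$ with probability $b_j$.

Given the plan, marks are independent and have probabilities at most $q(p_i)$. Summing over the first marked agent and using credibility, the probability of some mark is at least the left side of (2). This proves the first claim. For the second, bound the probability of no mark from below using $1-b\ge(1-\beta)^{b/\beta}$ for $0\le b\le\beta$, followed by Jensen's inequality.

*Step 2: forming the lists.* The *load* of a list is its total size, and a list is *full* if it has $n$ jobs. Process jobs by decreasing label. Put each on a non-full list of least load, breaking ties by fewest jobs.

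No list fills while labels exceed $1/2$. Indeed, until one fills, every list gets a job before any gets a second. Also, a list $X$ cannot get three jobs while another list $Y$ gets none. Let $p$ be the label of the first of the three.

- If $q(p)>0$, the load of $Y$ exceeds that of $X$ by at most $q(p)$ at that moment, as earlier jobs have size at most $q(p)$. Two jobs add more than $q(p)$ to $X$.
- If $q(p)=0$, all loads are zero at that moment, and $Y$ has at most one more job than $X$.

In both cases $Y$ is preferred to $X$ for the third job. A full list would thus require more than $3H\lfloor n/2\rfloor\ge Hn$ jobs.

*Step 3: every job fits.* We claim that a job with label $p$ finds a load $\lambda$ with $\lambda=0$ or $\lambda<1-p$. Suppose not.

If $p\le1/2$, fewer than $H$ lists are full, so more than $2H$ lists have load at least $1/2$. The total size then exceeds $H$, contradicting Step 1.

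If $p>1/2$, every list has load at least $\lambda$. Pick $\delta\in(0,1/2)$ with $1-p\le\delta\le\lambda$. Choose $b_j\le q(p_j)$, zero for unplaced jobs, so that $\sum p_jb_j=\delta$ on each list. Placed labels are at least $1-\delta$, so each list has $\sum b_j\le\beta:=\delta/(1-\delta)$. Then (2) gives
$$\frac{3\beta}{1+\beta}\le1-(1-\beta)^3.$$
This simplifies to $\beta\ge2$, a contradiction.

*Step 4: the policy.* Some list has $\sum_jV(p_j)\ge\frac1{3H}\sum_p\lfloor H\nu_p\rfloor V(p)$, which tends to a third of the plan's value. Give its labels to agents $1,2,\dots$ in order. By Step 3, we can raise each label below 1 slightly, obtaining $p'_j$ with
$$\lambda_j:=\sum_{l<j}p'_lq(p_l)\le1-p'_j.$$
Following Alaei [2014], scan these agents in order. If $j$ claims and the audit is unused, audit $j$ with probability $p'_j/(1-\lambda_j)$. When the earlier agents obey their labels, a telescoping product shows that the audit is unused with probability at least $1-\lambda_j$. So $j$ has risk at least $p'_j$. By induction and Lemma 1, it obeys $p_j$ and pays at least $V(p_j)$. A BNE exists as before. □

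## 7 Auditing Under General Constraints

Auditors may have limited expertise or jurisdiction. Suppose the audited set must belong to a family $\mathcal I$ that is closed under subsets and contains all singletons.

**Theorem 5.** *The supremum of guaranteed payoffs equals the supremum of equilibrium payoffs in every instance if and only if $\mathcal I$ is a matroid.*

*Proof.* For a matroid, the achievable audit probabilities are those feasible for its rank function [Edmonds, 1970], and Theorem 1 applies.

Otherwise, the augmentation axiom fails for some $I,J\in\mathcal I$ with $|I\setminus J|=1$ and $|J\setminus I|=2$ [Schrijver, 2003, Theorem 39.1]. After renaming, there is a set $K$ disjoint from $\{1,2,3\}$ such that $K\cup\{1\}$ and $K\cup\{2,3\}$ are in $\mathcal I$, while $K\cup\{1,2\}$ and $K\cup\{1,3\}$ are not.

Use the recourse objective, one accepted vector, and $\eta=1/(5120n)$. The agents are as follows.

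- Agents in $K$ are improvers with threshold $1-\eta$.
- Agents 1 and 2 are as in $I(\frac12,\frac34-\eta)$.
- Agent 3 is an improver with threshold $\frac34-\eta$ with probability $\frac12$. Otherwise it has $u_a=0$ and no recourse. We let this type be honest, which is always a best response.
- All other agents are already accepted.

The set $S\subseteq\{1,2,3\}$ of claimants determines all reports. Let $\sigma(S)=\{2,3\}$ if both are in $S$. Otherwise let $\sigma(S)=\{1\}$ if $1\in S$, and $\sigma(S)=S$ if not. Under honest play, auditing $K\cup\sigma(S)$ gives agents 1, 2 and 3 risk $3/4$. So this policy has a BNE in which all improvers take recourse.

We show that every policy has a BNE that loses at least $2^{-14}$ relative to this. Let $e(\mathbf m)$ be the sum, over the eight sets $S$, of the probability that the audited part of $S$ differs from $\sigma(S)$. Let $\bar e=\mathbb E\,e(\mathbf m)$.

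*Case 1: $\bar e\le1/32$.* We use a deletion argument in the style of Kajii and Morris [1997]. Put $e_v=\mathbb E[e(\mathbf m)\mathbb I[v\text{ is sent}]]$. Let $Y$ be a set of nodes of agents 1 and 2 at which all types manipulate. The risk of $v\in Y$ satisfies
$$\mu_v\rho_v\le\tfrac34\mu_v-\tfrac14\sum_{u\in Y}\mu_{uv}+e_v.$$
Start with all nodes of these two agents, and repeatedly delete any $v$ with $\sum_{u\in Y}\mu_{uv}\le4(e_v+\eta\mu_v)$. The probability that both agents' nodes are in $Y$ falls by at most $8(\bar e+\eta)\le1/2$ in total.

At the surviving nodes, the risk is below the threshold whatever happens outside $Y$. Fix manipulation on $Y$ and take a Nash equilibrium of the remaining finite game. This is a BNE, and it loses at least $1/4$.

*Case 2: $\bar e>1/32$.* Take a BNE and let indifferent improvers manipulate, which changes no report. Let $\ell$ be the expected number of agents in $K\cup\{1,2,3\}$ whose risk is at most their improver threshold. The loss is at least $\ell/2$.

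Give agents 1, 2, 3 weights 3, 2, 2, and let $W$ be the weight of the audited part of $S$. When all of $K$ is audited, $\sigma(S)$ is the unique heaviest choice. So in all cases
$$W\le\mathrm{weight}(\sigma(S))-\mathbb I[\text{audited part}\ne\sigma(S)]+8\,\mathbb I[K\text{ not fully audited}].$$
Except with probability at most $\ell$, the set $S$ equals the set of improvers among $\{1,2,3\}$. The latter is uniform and independent of $\mathbf m$, and its image under $\sigma$ has mean weight $21/8$. Counting only audited improvers for the lower bound, we obtain
$$\tfrac72\big(\tfrac34-\eta\big)(1-\ell)\le\mathbb EW\le\tfrac{21}8+4\ell-\big(\tfrac{\bar e}8-\ell\big)+8(n\eta+\ell).$$
Hence $\bar e/8\le16\ell+10n\eta$, which gives $\ell>2^{-13}$. □

## 8 Conclusion

Under a budget, and more generally a matroid constraint, private tickets let a principal guarantee essentially the payoff of the best equilibrium of the best policy. A simple rotating version secures the best symmetric equilibrium of any anonymous policy without knowing the population. These guarantees rely on commitment and on many rounds of reasoning by agents. Theorems 3 and 4 concern a single audit, and the sharp dependence on larger budgets remains open, as does the complexity of computing $V^*$ for general utilities.

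## References

[Alaei, 2014] S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing*, 43(2), 2014.

[Border, 1991] K. C. Border. Implementation of reduced form auctions: A geometric approach. *Econometrica*, 59(4), 1991.

[Browder, 1960] F. E. Browder. On continuity of fixed points under deformations of continuous mappings. *Summa Brasiliensis Mathematicae*, 4, 1960.

[Chassang *et al.*, 2022] S. Chassang, L. Del Carpio, and S. Kapon. Using divide and conquer to improve tax collection: Theory and laboratory evidence. Griswold Center Working Paper 299, Princeton University, 2022.

[Che *et al.*, 2013] Y.-K. Che, J. Kim, and K. Mierendorff. Generalized reduced-form auctions: A network-flow approach. *Econometrica*, 81(6), 2013.

[Das *et al.*, 2026] S. Das, F.-Y. Yu, and Y. Zhang. Optimally auditing adversarial agents. arXiv:2604.25085, 2026.

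[Ebrahimi and Franceschetti, 2026] R. Ebrahimi and M. Franceschetti. Strategic classification has a missing lever: Audit risk. arXiv:2609.22534, 2026.

[Edmonds, 1970] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[Eeckhout *et al.*, 2010] J. Eeckhout, N. Persico, and P. E. Todd. A theory of optimal random crackdowns. *American Economic Review*, 100(3), 2010.

[Estornell *et al.*, 2021] A. Estornell, S. Das, and Y. Vorobeychik. Incentivizing truthfulness through audits in strategic classification. In *AAAI*, 2021.

[Estornell *et al.*, 2023] A. Estornell, Y. Chen, S. Das, Y. Liu, and Y. Vorobeychik. Incentivizing recourse through auditing in strategic classification. In *IJCAI*, 2023.

[Halac *et al.*, 2021] M. Halac, E. Lipnowski, and D. Rappoport. Rank uncertainty in organizations. *American Economic Review*, 111(3), 2021.

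[Hardt *et al.*, 2016] M. Hardt, N. Megiddo, C. Papadimitriou, and M. Wootters. Strategic classification. In *ITCS*, 2016.

[Kajii and Morris, 1997] A. Kajii and S. Morris. The robustness of equilibria to incomplete information. *Econometrica*, 65(6), 1997.

[Lazear, 2006] E. P. Lazear. Speeding, terrorism, and teaching to the test. *Quarterly Journal of Economics*, 121(3), 2006.

[Morris *et al.*, 2024] S. Morris, D. Oyama, and S. Takahashi. Implementation via information design in binary-action supermodular games. *Econometrica*, 92(3), 2024.

[Rubinstein, 1989] A. Rubinstein. The electronic mail game: Strategic behavior under "almost common knowledge". *American Economic Review*, 79(3), 1989.

[Schrijver, 2003] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[Ustun *et al.*, 2019] B. Ustun, A. Spangher, and Y. Liu. Actionable recourse in linear classification. In *Conference on Fairness, Accountability, and Transparency*, 2019.
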